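# Clipped Matrix Completion under Low Ceilings: The Trace-Norm Is Optimal Exactly from Rank Seven

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped matrix completion (CMC) is the recovery of a low-rank matrix whose entries are recorded only up to a ceiling. Teshima, Xu, Sato and Sugiyama proved that trace-norm minimization succeeds when clipping hides little information. We determine, up to constant factors, how much can be hidden for $n\times n$ matrices of fixed rank $r\ge2$ with random unit-length factors. Let $\varepsilon$ be the expected fraction of entries below the ceiling, and let $p$ be the observation probability. The information-theoretic threshold for exact recovery is $\varepsilon\asymp\log n/(np)$, and max-norm minimization attains it. The threshold for trace-norm minimization is
$$\varepsilon\asymp\max\Big\{\frac{\log n}{np},\ n^{-(r-1)/6}\Big\}.$$
Thus at $p=1$ the trace-norm needs only $O(\log n)$ unclipped entries per row when $r\ge7$, but order $n^{(7-r)/6}$ when $r\le6$. The lower bound comes from an explicit perturbation that clipping detects only at third order. The upper bound rests on a third-order matching inequality for random points, whose critical dimension is six.

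## 1 Introduction

An instrument with a *ceiling* reports the same value for every input above some level. When the inputs form a low-rank matrix, the entries below the ceiling may still determine the rest. This paper asks how low the ceiling can be.

### 1.1 Recovery from clipping

Teshima et al. (2019) formulated CMC as follows. For a threshold $C$, put $\mathrm{Clip}(t)=\min\{t,C\}$. The data are $\mathrm{Clip}(M_{ij})$ for $(i,j)\in\Omega$, where $\Omega$ contains each position independently with probability $p$. They analyzed the convex program
$$\min_X\|X\|_{\rm tr}\quad\text{s.t.}\quad \mathrm{Clip}(X_{ij})=\mathrm{Clip}(M_{ij})\ \text{ for all }(i,j)\in\Omega.\tag{1}$$
Their Theorem 1 guarantees exact recovery when four measures of information loss are small. One condition is
$$\nu_{\mathcal B}:=\|\mathcal P_T\mathcal P_{\mathcal B}\mathcal P_T-\mathcal P_T\|_{\rm op}<1/2,$$
where $\mathcal B$ is the set of unclipped positions and $T$ is the tangent space at $M$. Testing on $M\in T$ shows that $\mathcal B$ must then carry more than half of $\|M\|_{\rm F}^2$. The theorem leaves open what happens when most of the matrix is clipped.

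### 1.2 Our problem: CMC under a low ceiling

Fix $r\ge2$ and $\Lambda\ge1$, and put $d=r-1$. Let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^r$. Let $\mu$ be a fixed distribution whose density with respect to $\sigma$ lies in $[1/\Lambda,\Lambda]$. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ from $\mu$, independently of each other and of $\Omega$. Set
$$M_{ij}=-\langle x_i,y_j\rangle=\tfrac12|x_i-y_j|^2-1,\qquad C=\tfrac12\theta^2-1,\qquad 0<\theta\le2.$$
An entry is unclipped exactly when $|x_i-y_j|<\theta$, as for a distance sensor that saturates at range $\theta$. The *unclipped fraction* is
$$\varepsilon:=\mathbb P(M_{11}<C)\asymp\theta^d.$$
Both $\theta$ and $p$ may depend on $n$. We use factors of equal length because a ceiling near the minimum would clip shorter rows entirely.

With high probability, $M$ has rank $r$, bounded coherence and bounded condition number. However, $\nu_{\mathcal B}\to1$ in probability when $\varepsilon\to0$, since $|M_{ij}|\le1$ and $\|M\|_{\rm F}^2\asymp n^2$.

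### 1.3 Our contribution and approach

**1) We prove a lower bound for trace-norm minimization (Section 2).** When $\theta\ll n^{-1/6}$, we construct a matrix with the same clipped values as $M$ and a smaller trace-norm.

**2) We show that the bound is sharp at every rank (Section 3).** Up to constants, the only other obstruction is a row with no usable observation. Max-norm minimization is subject to this second obstruction alone. Table 1 shows the outcome for $p=1$.

**3) We prove a third-order matching inequality (Section 4).** It supplies the certificate for (1), and it loses no logarithm at the critical rank.

| Rank $r$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| Trace-norm | $n^{5/6}$ | $n^{2/3}$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/6}$ | $\log n$ |
| Best method | $\log n$ | $\log n$ | $\log n$ | $\log n$ | $\log n$ | $\log n$ |

*Table 1: Order of the number $n\varepsilon$ of unclipped entries per row that is necessary and sufficient for exact recovery at $p=1$.*

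### 1.4 Additional notation

We write $|\cdot|$ for the Euclidean norm of a vector or array, and $B(z,s)=\{x\in\mathbb S:|x-z|\le s\}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $r$ and $\Lambda$ unless stated otherwise. The symbol $O_{\mathbb P}$ denotes a bound in probability as $n\to\infty$.

## 2 Infeasibility under a low ceiling

### 2.1 Intuition for the obstruction

Fix a unit vector $e$ and consider
$$H_{ij}=\tfrac12\langle e,y_j-x_i\rangle\,|y_j-x_i|^2.\tag{2}$$
This matrix is tangent at $M$ to the set of rank-$r$ matrices, yet it has size only $O(\theta^3)$ on the unclipped entries. Erasing it there costs $O(n\theta^3)$ in trace-norm.

On the other hand, the derivative of the trace-norm along $H$ measures an imbalance between the two samples. For $\mu=\sigma$ it is essentially $\pm2\langle e,\sum_ix_i-\sum_jy_j\rangle$, which has order $\sqrt n$. The gain exceeds the cost when $n\theta^3\ll\sqrt n$.

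### 2.2 The theorem

**Theorem 1 (Lower bounds).** *Let $n\to\infty$.*

*(a) If $p\varepsilon\le\log n/(3n)$, then every estimator $\widehat M$ has $\mathbb P(\widehat M=M)\to0$.*

*(b) There is $K_0=K_0(r,\Lambda)$ with the following property. If $t>0$ is fixed and $\theta\le tn^{-1/6}$, then for any $p$,*
$$\limsup_{n\to\infty}\ \mathbb P\big(M\text{ is a minimizer of }(1)\big)\le\mathbb P\big(|\mathcal N(0,1)|\le K_0t^3\big).$$
*In particular, the probability tends to zero if $\varepsilon=o(n^{-(r-1)/6})$.*

The proof is in Appendix A. Part (b) concerns exact recovery and does not assert that the error is large.

The obstruction also affects the penalized estimator Tr-CMC of Teshima et al. Our competing matrix has zero squared hinge loss. Its trace-norm therefore bounds that of every Tr-CMC solution, for every positive penalty. These solutions cannot converge to $M$ as the penalty vanishes.

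## 3 Feasibility down to the lower bounds

The *max-norm* $\|X\|_{\max}$ is the minimum of $\max_i|u_i'|\cdot\max_j|v_j'|$ over all factorizations $X_{ij}=\langle u_i',v_j'\rangle$ (Srebro and Shraibman 2005). Minimizing it under the constraints of (1) is a semidefinite program.

**Theorem 2 (Exact recovery).** *For every $\delta\in(0,1)$ there is $K=K(r,\Lambda,\delta)$ such that the following holds for all large $n$. Assume $p\varepsilon\ge K\log n/n$.*

*(a) With probability at least $1-\delta$, $M$ is the unique minimizer of the max-norm under the constraints of (1).*

*(b) If also $\theta\ge Kn^{-1/6}$, then with probability at least $1-\delta$, $M$ is the unique minimizer of (1).*

The proof is in Appendix B. Since $\varepsilon\asymp\theta^{r-1}$, Theorems 1 and 2 give the thresholds in the abstract.

For $r\le6$, the dependence of $K$ on $\delta$ in (b) cannot be removed. By Theorem 1(b), the failure probability at $\theta=tn^{-1/6}$ stays bounded away from zero for every fixed $t$.

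## 4 A third-order matching inequality

To prove Theorem 2, we cover the sphere by small patches inside which nothing is clipped. In each patch we weight the rows and columns so that their second moments agree. For the max-norm, the patches can be treated separately. For the trace-norm, the weights of each row and each column must also sum to one over the patches. By duality, this global constraint leads to the next result.

**Definition 1.** For a smooth function $\Phi$ on $\mathbb S$, with covariant derivatives $D^k\Phi$, let
$$\|\Phi\|_{(s)}=\int_{\mathbb S}\ \sup_{x\in B(z,s)}\ \max_{0\le k\le3}|D^k\Phi(x)|\ d\sigma(z).$$

**Theorem 3 (Third-order matching).** *Let $n\ge3$ and $0<s\le1$ satisfy $ns^6\ge1$ and $ns^d\ge\log n$. With probability at least $1-\delta$, every smooth $\Phi$ satisfies*
$$\Big|\frac1n\sum_i\Phi(x_i)-\int\Phi\,d\mu\Big|\le K_1s^3\|\Phi\|_{(s)},$$
*where $K_1$ depends only on $r$, $\Lambda$ and $\delta$.*

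The proof is in Appendix C. Fluctuations at length scale $\ell$ contribute about $n^{-1/2}\ell^{3-d/2}$. The largest scale dominates for $d<6$, and the smallest dominates for $d>6$. For $d=6$, that is $r=7$, all scales contribute equally. There we modify the vector field of each scale, without changing its divergence, so that the scales add in squares.

## 5 Related work

### 5.1 Matrix completion

**Theory.** Under value-independent uniform sampling, trace-norm minimization has optimal sample complexity. Ding and Chen (2020) proved this at fixed rank and coherence, and we use their theorem inside each patch. Hariri (2026) and Yan et al. (2026) removed the remaining logarithm of the rank and coherence. Theorem 1(a) adapts the missed-row argument of Candès and Tao (2010).

The trace-norm is known to perform poorly when rows are sampled at very different rates (Salakhutdinov and Srebro 2010), and to fail on particular identifiable instances (Cosse and Demanet 2018). Theorem 1(b) has a different cause. For $\mu=\sigma$, every row and column has the same expected number of usable entries, whatever its latent vector.

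**Problem setting.** Liu et al. (2024) analyze a nonconvex formulation for positive semidefinite matrices under ReLU and threshold sampling. Bhattacharya and Chatterjee (2022) prove consistency when every value has a positive probability of being observed. Saul et al. (2026) study low-rank representations of sparse thresholded data. Naik et al. (2022) observed experimentally that convex methods can lag behind nonconvex ones under truncation. We know of no earlier determination of the trace-norm threshold at fixed rank when the unclipped fraction vanishes.

**Methodology.** Connelly and Gortler (2017) showed that matching second moments certifies the universal rigidity of a complete bipartite framework. Our use of a single patch is a form of their argument. Adding local certificates over a random geometric graph goes back at least to Javanmard and Montanari (2013). The additional difficulty here is that the total weight of every vertex is prescribed.

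### 5.2 Matching of random points

For ordinary matching, the critical dimension is two (Ajtai, Komlós and Tusnády 1984). In that dimension the bottleneck matching distance exceeds the covering radius by a factor $(\log n)^{1/4}$ (Leighton and Shor 1989). Theorem 3 has no such excess in its critical dimension.

Kloeckner (2018) identified the critical dimension $2q$ for test functions with $q$ bounded derivatives, and Iyer and Venkatraman (2025) study negative Sobolev norms. Our application needs third derivatives controlled only in an $L^1$ sense.

We follow the PDE and Fourier approach of Ambrosio, Stra and Trevisan (2019) and Bobkov and Ledoux (2021). The idea of making each increment orthogonal to the running sum is borrowed from Uchiyama (1982). Bourgain and Brezis (2003) also use a nonlinear correction to obtain bounded solutions of a divergence equation.

## 6 Conclusion

For random unit-length factors of fixed rank, the guarantee of Teshima et al. extends to clipping rates that tend to one, and Theorems 1 and 2 locate its limit up to constants. The trace-norm attains the information-theoretic order for every $p$ if and only if $r\ge7$. Our constants depend on the rank, and the max-norm guarantee uses the equal lengths of the factors. Growing rank and noisy observations are not covered.

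## References

- Ajtai, M., Komlós, J., and Tusnády, G. 1984. On optimal matchings. *Combinatorica* 4.
- Ambrosio, L., Stra, F., and Trevisan, D. 2019. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.
- Bhattacharya, S., and Chatterjee, S. 2022. Matrix completion with data-dependent missingness probabilities. *IEEE Trans. Inform. Theory* 68.
- Bobkov, S., and Ledoux, M. 2021. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31.
- Bourgain, J., and Brezis, H. 2003. On the equation div Y = f and application to control of phases. *J. Amer. Math. Soc.* 16.
- Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Candès, E., and Tao, T. 2010. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory* 56.
- Connelly, R., and Gortler, S. 2017. Universal rigidity of complete bipartite graphs. *Discrete Comput. Geom.* 57.
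- Cosse, A., and Demanet, L. 2018. Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.
- Ding, L., and Chen, Y. 2020. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inform. Theory* 66. arXiv:1803.07554.
- Hariri, E. 2026. Optimal matrix completion. arXiv:2611.40571.
- Iyer, G., and Venkatraman, R. 2025. Convergence of empirical measures for i.i.d. samples in $W^{-\alpha,p}$. arXiv:2512.17794.
- Javanmard, A., and Montanari, A. 2013. Localization from incomplete noisy distance measurements. *Found. Comput. Math.* 13.
- Kloeckner, B. 2018. Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038.
- Leighton, T., and Shor, P. 1989. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9.
- Liu, H., Wang, P., Huang, L., Qu, Q., and Balzano, L. 2024. Symmetric matrix completion with ReLU sampling. *ICML*.
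- Naik, R., Trivedi, N., Tarzanagh, D. A., and Balzano, L. 2022. Truncated matrix completion: an empirical study. *EUSIPCO*.
- Salakhutdinov, R., and Srebro, N. 2010. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. *NIPS*.
- Saul, L., Huang, N., Bollweg, D., Soules, J., and Halikias, D. 2026. Subzero matrix completion for sparse data analysis. arXiv:2608.21607.
- Srebro, N., and Shraibman, A. 2005. Rank, trace-norm and max-norm. *COLT*.
- Teshima, T., Xu, M., Sato, I., and Sugiyama, M. 2019. Clipped matrix completion: a remedy for ceiling effects. *AAAI*. arXiv:1809.04997.
- Uchiyama, A. 1982. A constructive proof of the Fefferman–Stein decomposition of BMO($\mathbb R^n$). *Acta Math.* 148.
- Yan, H., et al. 2026. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

---

## Appendix A: Proof of Theorem 1

### A.1 Preliminary

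In the appendices we change signs and work with $N=-M$, so that $N_{ij}=\langle x_i,y_j\rangle$. A matrix $X$ is *feasible* if, for $(i,j)\in\Omega$, we have $X_{ij}=N_{ij}$ when $|x_i-y_j|<\theta$, and $X_{ij}\le1-\theta^2/2$ otherwise.

We use the standard formula
$$2\|X\|_{\rm tr}=\min\Big\{\sum_i|u_i'|^2+\sum_j|v_j'|^2:\ X_{ij}=\langle u_i',v_j'\rangle\Big\}.\tag{3}$$
Any factorization with $\sum_iu_i'u_i'^\top=\sum_jv_j'v_j'^\top$ attains the minimum.

Let $\Sigma=\mathbb E\,x_1x_1^\top\succeq I/(\Lambda r)$. Let $\Sigma_x,\Sigma_y$ be the empirical second-moment matrices of the two samples. Define a positive definite matrix $A$ by
$$A^2=\Sigma_x^{-1/2}\big(\Sigma_x^{1/2}\Sigma_y\Sigma_x^{1/2}\big)^{1/2}\Sigma_x^{-1/2}.$$
Then $A^2\Sigma_xA^2=\Sigma_y$. Moreover, $A$ is a smooth function of $(\Sigma_x,\Sigma_y)$ and equals $I$ at $(\Sigma,\Sigma)$. Hence $u_i=Ax_i$ and $v_j=A^{-1}y_j$ satisfy
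$$N_{ij}=\langle u_i,v_j\rangle,\qquad\sum_iu_iu_i^\top=\sum_jv_jv_j^\top,\qquad\|A^{\pm1}-I\|_{\rm op}=O_{\mathbb P}(n^{-1/2}).\tag{4}$$

### A.2 Proof of part (a)

Call a row *blind* if it has no observed unclipped entry. Put $\varepsilon(x)=\mu(B(x,\theta))\lesssim\varepsilon$. By Jensen's inequality, a given row is blind with probability
$$q=\mathbb E\,(1-p\varepsilon(x_1))^n\ge(1-p\varepsilon)^n\ge n^{-1/3-o(1)}.$$
Let $w=\mu(B(x_1,\theta)\cap B(x_2,\theta))$. Then $\mathbb Ew=\mathbb E\,\varepsilon(y_1)^2\lesssim\varepsilon^2$. Since $t\mapsto t^n$ is increasing and $n$-Lipschitz on $[0,1]$, two given rows are both blind with probability
$$\mathbb E\big(1-p\varepsilon(x_1)-p\varepsilon(x_2)+p^2w\big)^n\le q^2+np^2\,\mathbb Ew=(1+o(1))q^2.$$
As $nq\to\infty$, Chebyshev's inequality shows that a blind row exists with probability tending to one.

Now fix $i$, and condition on $\Omega$ and on all vectors except $x_i$. All values of $x_i$ that make row $i$ blind produce the same data. The $y_j$ span $\mathbb R^r$ almost surely, so at most one of these values gives $\widehat M=M$. Thus $\mathbb P(\widehat M=M,\ \text{row }i\text{ is blind})=0$ for every $i$. ∎

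### A.3 Proof of part (b)

**(A tangent direction.)** Put $f_0(x)=e+\langle e,x\rangle x$. Let $B_0$ be the symmetric solution of
$$B_0\Sigma+\Sigma B_0=\mathbb E\big[f_0(x_1)x_1^\top+x_1f_0(x_1)^\top\big],$$
and set $f(x)=f_0(x)-B_0x$. Then $|f|\lesssim1$ on $\mathbb S$, and the symmetric part of $f(x_1)x_1^\top$ has mean zero. The terms involving $B_0$ cancel in
$$\langle f(x_i),y_j\rangle-\langle x_i,f(y_j)\rangle=\langle e,y_j-x_i\rangle\,(1-\langle x_i,y_j\rangle)=H_{ij},$$
where $H$ is the matrix in (2).

**(The gain.)** For $\tau\in\mathbb R$,
$$\big\langle A(x_i+\tau f(x_i)),\,A^{-1}(y_j-\tau f(y_j))\big\rangle=N_{ij}+\tau H_{ij}-\tau^2\langle f(x_i),f(y_j)\rangle.$$
With probability tending to one, $\|A^{\pm1}\|_{\rm op}\le2$. Then (3) and (4) give
$$\|N+\tau H\|_{\rm tr}\le\|N\|_{\rm tr}+\tau D_n+O(n\tau^2),\tag{5}$$
where
$$D_n=\sum_ix_i^\top A^2f(x_i)-\sum_jy_j^\top A^{-2}f(y_j).$$

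The matrices $A^{\pm2}-I$ are symmetric and $O_{\mathbb P}(n^{-1/2})$. The symmetric parts of $\sum_if(x_i)x_i^\top$ and $\sum_jf(y_j)y_j^\top$ are $O_{\mathbb P}(\sqrt n)$. Therefore
$$D_n=\sum_i\phi(x_i)-\sum_j\phi(y_j)+O_{\mathbb P}(1),\qquad\phi(x)=2\langle e,x\rangle-x^\top B_0x.$$
Odd and even functions are orthogonal under $\sigma$, so
$$\mathrm{Var}_\mu\phi\ge\Lambda^{-1}\mathrm{Var}_\sigma\phi\ge\frac4{\Lambda r}.$$
Thus $D_n/\sqrt n$ converges in law to a centered normal variable of variance at least $8/(\Lambda r)$.

**(The cost.)** Fix a smooth compactly supported $\chi:\mathbb R^r\to[0,1]$ that equals $1$ on the ball of radius $2$. Put
$$H'_{ij}=H_{ij}\,\chi\Big(\frac{y_j-x_i}\theta\Big)=\theta^3g\Big(\frac{y_j-x_i}\theta\Big),\qquad g(w)=\tfrac12\langle e,w\rangle|w|^2\chi(w).$$
We can write $g(w)=\int\hat g(k)\exp(\mathrm ik\cdot w)\,dk$ with $\hat g$ integrable. Each matrix $\big(\exp(\mathrm ik\cdot(y_j-x_i)/\theta)\big)_{ij}$ has rank one and trace-norm $n$. Hence
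$$\|H'\|_{\rm tr}\le\|\hat g\|_{L^1}\,n\theta^3\le\|\hat g\|_{L^1}\,t^3\sqrt n.\tag{6}$$

**(The competing matrix.)** Let $X=N+\tau(H-H')$ with $|\tau|\le3/8$. If $|x_i-y_j|\le2\theta$, then $X_{ij}=N_{ij}$. Otherwise,
$$1-X_{ij}\ge(1-2|\tau|)\cdot\tfrac12|x_i-y_j|^2\ge\tfrac12\theta^2.$$
So $X$ is feasible for every $\Omega$.

Suppose $|D_n|>\|\hat g\|_{L^1}t^3\sqrt n$. Take $\tau$ small, with sign opposite to that of $D_n$. Then (5) and (6) give $\|X\|_{\rm tr}<\|N\|_{\rm tr}$. The limit law of $D_n/\sqrt n$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

We choose a small constant $\eta=\eta(r,\Lambda)$ first, and then take $K$ large.

For part (a), put $u_i=x_i$ and $v_j=y_j$. For part (b), use the vectors in (4).

### B.1 Preliminary

**Patches.** Put $h=\theta/20$ and $m=nh^d$. Then $m\le n$ and $m\ge pm\gtrsim K\log n$.

Let $\{z_\alpha\}$ be a maximal $h$-separated subset of $\mathbb S$. It has $O(h^{-d})=O(n)$ points, and the sets $B(z_\alpha,h)$ cover $\mathbb S$. Normalizing smooth bumps gives a partition of unity $\{\psi_\alpha\}$ with
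$$\psi_\alpha\gtrsim1\text{ on }B(z_\alpha,4h),\qquad\operatorname{supp}\psi_\alpha\subset B(z_\alpha,5h),\qquad|D^k\psi_\alpha|\lesssim h^{-k}\quad(k\le3).$$
Let $I_\alpha=\{i:\psi_\alpha(x_i)>0\}$ and $J_\alpha=\{j:\psi_\alpha(y_j)>0\}$. Since $10h<\theta$, no entry of $I_\alpha\times J_\alpha$ is clipped.

Write $\alpha\sim\beta$ if $|z_\alpha-z_\beta|\le3h$. In that case $\psi_\alpha\psi_\beta\gtrsim1$ on $B(z_\alpha,h)$. Following a geodesic shows that this graph is connected, and that centers at distance $O(h)$ are joined by a path of $O(1)$ edges.

**Local norms.** For a symmetric $r\times r$ matrix $Q$, write $Q[x]=x^\top Qx$. Put
$$T_\alpha=z_\alpha z_\alpha^\top+h(I-z_\alpha z_\alpha^\top),\qquad\|Q\|_\alpha=\|T_\alpha QT_\alpha\|_{\rm F}.$$
If $x$ and $z_\beta$ are within $O(h)$ of $z_\alpha$, then $|T_\alpha^{-1}x|\lesssim1$ and $\|T_\alpha-T_\beta\|_{\rm op}\lesssim h$. Since $\|T_\alpha^{-1}\|_{\rm op}=1/h$, we get for $k\le3$
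$$\|Q\|_{\rm F}\le h^{-2}\|Q\|_\alpha,\qquad\|Q\|_\beta\asymp\|Q\|_\alpha,\qquad|D^kQ[x]|\lesssim h^{-k}\|Q\|_\alpha.\tag{7}$$
We also have
$$\int_{B(z_\alpha,h)}|Q[x]|\,d\mu\gtrsim h^d\|Q\|_\alpha.\tag{8}$$
To see this, substitute $x=(z_\alpha+hw)/|z_\alpha+hw|$ with $w\perp z_\alpha$ and $|w|\le1$. The Jacobian has order $h^d$, and $|Q[x]|\asymp|(T_\alpha QT_\alpha)[z_\alpha+w]|$. The integral of the last expression over $w$ is a norm of $T_\alpha QT_\alpha$, hence is comparable to its Frobenius norm.

In part (b), we have $h^3\ge(K/20)^3n^{-1/2}$. By (4), for large $K$ the event $\|A^{\pm1}-I\|_{\rm op}\le\eta h^3$ has probability at least $1-\delta/4$. We work on this event. In both parts, therefore,
$$|Q[u_i]-Q[x_i]|+|Q[v_j]-Q[y_j]|\lesssim\eta h^3\|Q\|_{\rm F}.\tag{9}$$
Also $|T_\alpha^{-1}u_i|,|T_\alpha^{-1}v_j|\lesssim1$ for $i\in I_\alpha$ and $j\in J_\alpha$.

**Concentration inequalities.** Let $Y$ be a sum of i.i.d. centered variables bounded in absolute value by $b$, with total variance at most $v$. Bernstein's inequality gives
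$$\mathbb P\big(|Y|>\sqrt{2vt}+bt\big)\le2e^{-t}.\tag{10}$$
Let $Z$ be the supremum of a countable family of such sums, all formed from one i.i.d. sample. Talagrand's inequality, in the form of Bousquet (2002), gives
$$\mathbb P\big(Z>2\,\mathbb EZ+\sqrt{2vt}+2bt\big)\le e^{-t}.\tag{11}$$

**Lemma 1 (Local sampling).** *Outside an event of probability $o(1)$, the following hold for all $\alpha$ and $Q$, with implied constants independent of $\eta$.*

1. *$|I_\alpha|,|J_\alpha|\lesssim m$.*
2. *$\sum_{i:\,x_i\in B(z_\alpha,h)}|Q[u_i]|\gtrsim m\|Q\|_\alpha$, and likewise for the columns.*
3. *$\big|\sum_i\psi_\alpha(x_i)Q[x_i]-\sum_j\psi_\alpha(y_j)Q[y_j]\big|\le\eta m\|Q\|_\alpha$.*

*Proof.* First take $x_i,y_j$ in place of $u_i,v_j$, and fix $\alpha$ and $Q$ with $\|Q\|_\alpha=1$. Each count or sum has independent terms of size $O(1)$ and total variance $O(m)$. By (10), it deviates from its mean by more than $\eta'm$ with probability at most $2\exp(-c\eta'^2m)$. For a fixed small $\eta'$ and large $K$, this is at most $n^{-2}$.

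Take a union bound over $\alpha$ and over an $\eta'$-net of the unit sphere of $\|\cdot\|_\alpha$. By item 1, the sums are $O(m)$-Lipschitz in $Q$, so the estimates extend to all $Q$. The mean in item 2 is bounded below by (8), and the two means in item 3 agree.

Finally, by (7) and (9), passing to $u_i,v_j$ changes the sums in item 2 by $O(\eta m)\|Q\|_\alpha$. ∎

### B.2 Main lemma

**Definition 2 (Balanced weights).** Put $b_j^\alpha=\psi_\alpha(y_j)$. Weights $a_i^\alpha\in[\frac12\psi_\alpha(x_i),\frac32\psi_\alpha(x_i)]$ are *balanced* if, for every $\alpha$,
$$\sum_ia_i^\alpha u_iu_i^\top=\sum_jb_j^\alpha v_jv_j^\top=:G_\alpha.$$

Given such weights, define the weighted block
$$X^\alpha=\big(\sqrt{a_i^\alpha b_j^\alpha}\,X_{ij}\big)_{i\in I_\alpha,\,j\in J_\alpha}.$$
Applying Lemma 1(2) to $Q=T_\alpha^{-1}ww^\top T_\alpha^{-1}$ for $w\in\mathbb R^r$ gives
$$T_\alpha^{-1}G_\alpha T_\alpha^{-1}\succeq cmI.\tag{12}$$
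Let $U_\alpha$ have rows $\sqrt{a_i^\alpha}\,u_i^\top G_\alpha^{-1/2}$, and let $V_\alpha$ have rows $\sqrt{b_j^\alpha}\,v_j^\top G_\alpha^{-1/2}$. Both have orthonormal columns, and $N^\alpha=U_\alpha G_\alpha V_\alpha^\top$. In particular, $\|N^\alpha\|_{\rm tr}=\operatorname{tr}G_\alpha$.

Call patch $\alpha$ *completable* if $N^\alpha$ is the unique matrix of least trace-norm that agrees with it on $\Omega\cap(I_\alpha\times J_\alpha)$.

**Lemma 2 (Main lemma).** *Assume the conclusions of Lemma 1. Suppose the weights are balanced and all patches are completable. If a feasible matrix $X_{ij}=\langle u_i',v_j'\rangle$ satisfies*
$$\sum_\alpha\Big(\sum_ia_i^\alpha|u_i'|^2+\sum_jb_j^\alpha|v_j'|^2\Big)\le2\sum_\alpha\operatorname{tr}G_\alpha,\tag{13}$$
*then $X=N$.*

*Proof.* By (3) and completability, the term indexed by $\alpha$ is at least $2\|X^\alpha\|_{\rm tr}\ge2\operatorname{tr}G_\alpha$. So equality holds for each $\alpha$, and $X^\alpha=N^\alpha$.

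Let $P_1,P_2$ have rows $\sqrt{a_i^\alpha}\,u_i'^\top$ and $\sqrt{b_j^\alpha}\,v_j'^\top$, respectively. Then $\langle U_\alpha^\top P_1,V_\alpha^\top P_2\rangle=\operatorname{tr}G_\alpha$. Consequently,
$$\begin{aligned}0&=\|P_1\|_{\rm F}^2+\|P_2\|_{\rm F}^2-2\operatorname{tr}G_\alpha\\&=\|P_1-U_\alpha U_\alpha^\top P_1\|_{\rm F}^2+\|P_2-V_\alpha V_\alpha^\top P_2\|_{\rm F}^2+\|U_\alpha^\top P_1-V_\alpha^\top P_2\|_{\rm F}^2.\end{aligned}$$
Hence there is one linear map $O_\alpha$ with $u_i'=O_\alpha u_i$ on $I_\alpha$ and $v_j'=O_\alpha v_j$ on $J_\alpha$. Since $X^\alpha=N^\alpha$ and both families span $\mathbb R^r$, we have $O_\alpha^\top O_\alpha=I$.

If $\alpha\sim\beta$, the vectors $u_i$ with $i\in I_\alpha\cap I_\beta$ span $\mathbb R^r$, by Lemma 1(2). Thus $O_\alpha=O_\beta$. By connectivity, a single isometry maps every $u_i$ to $u_i'$ and every $v_j$ to $v_j'$. ∎

### B.3 All patches are completable with high probability

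**Theorem 4 (Ding and Chen 2020, Theorem 2).** *There are universal constants $c_0,c_1,c_2>0$ with the following property. Let an $m_1\times m_2$ matrix have rank $r\ge2$. Suppose the rows of its left and right singular vector matrices have squared norms at most $\mu_0r/m_1$ and $\mu_0r/m_2$. Observe each entry independently with probability at least*
$$c_0\,\mu_0r\log(\mu_0r)\,\frac{\log\max(m_1,m_2)}{\min(m_1,m_2)}.$$
*Then, with probability at least $1-c_1(m_1+m_2)^{-c_2}$, the matrix is the unique completion of least trace-norm.*

**Lemma 3.** *Condition on latent vectors satisfying the conclusions of Lemma 1, and fix balanced weights that do not depend on $\Omega$. Then all patches are completable with probability $1-O(1/n)$.*

*Proof.* Lemma 1 gives $|I_\alpha|,|J_\alpha|\asymp m$. By (12), the rows of $U_\alpha$ and $V_\alpha$ have squared norms $O(1/m)$. So Theorem 4 applies to $N^\alpha$ at a rate $p_0\asymp\log m/m$. For large $n$, its failure probability is at most $m^{-c}$.

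The set $\Omega$ can be coupled to contain $\lfloor p/p_0\rfloor\gtrsim K\log n/\log m$ independent samples of rate $p_0$. Adding observations preserves completability, so it suffices that one of these samples succeeds. For large $K$, the failure probability is thus at most $n^{-2}$. Take a union bound over $\alpha$. ∎

### B.4 Balanced weights exist

**Lemma 4.** *In part (a), the conclusions of Lemma 1 imply that balanced weights exist.*

*Proof.* Fix $\alpha$ and try $a_i^\alpha=\psi_\alpha(x_i)(1+g_i)$ with $|g_i|\le1/2$. The attainable changes in $\sum_ia_i^\alpha x_ix_i^\top$ form a compact convex set. By Lemma 1(2), its support function at $Q$ is
$$\tfrac12\sum_i\psi_\alpha(x_i)|Q[x_i]|\gtrsim m\|Q\|_\alpha.$$
By Lemma 1(3), the required change has inner product at most $\eta m\|Q\|_\alpha$ with $Q$. For small $\eta$, it therefore belongs to the set. ∎

**Lemma 5.** *In part (b), outside a further event of probability at most $\delta/2$, there are balanced weights with $\sum_\alpha a_i^\alpha=1$ for all $i$.*

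*Proof.* Try
$$a_i^\alpha=\psi_\alpha(x_i)\Big(1+g_i^\alpha-\sum_\beta\psi_\beta(x_i)g_i^\beta\Big),\qquad|g_i^\alpha|\le\tfrac14.$$
These weights lie in the required intervals and sum to one. By convex separation, they can be balanced provided that $|\mathcal D|\le\Gamma/4$ for every family $(Q_\alpha)$ of symmetric matrices, where
$$\mathcal D=\sum_{\alpha,i}\psi_\alpha(x_i)Q_\alpha[u_i]-\sum_{\alpha,j}\psi_\alpha(y_j)Q_\alpha[v_j],$$
$$\Gamma=\sum_{\alpha,i}\psi_\alpha(x_i)\Big|Q_\alpha[u_i]-\sum_\beta\psi_\beta(x_i)Q_\beta[u_i]\Big|.$$
We compare both quantities with $\mathcal V=\sum_{\alpha\sim\beta}\|Q_\alpha-Q_\beta\|_\alpha$.

**(Lower-bounding $\Gamma$.)** The triangle inequality and Lemma 1(2) give
$$2\Gamma\ge\sum_{\alpha,\beta,i}\psi_\alpha(x_i)\psi_\beta(x_i)\,\big|(Q_\alpha-Q_\beta)[u_i]\big|\gtrsim m\mathcal V.\tag{14}$$

**(Building a test function.)** By (4), subtracting the same matrix from all $Q_\alpha$ leaves $\mathcal D$ unchanged. It also leaves $\Gamma$ and $\mathcal V$ unchanged. We may therefore assume that the matrix-valued function $\bar Q(x)=\sum_\alpha\psi_\alpha(x)Q_\alpha$ has mean zero under $\sigma$.

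Let $\mathcal V_\alpha$ be the sum of $\|Q_\beta-Q_\alpha\|_\alpha$ over all $\beta$ with $|z_\beta-z_\alpha|\le7h$. Joining such pairs by short paths and using (7) gives $\sum_\alpha\mathcal V_\alpha\lesssim\mathcal V$.

On $B(z_\alpha,2h)$, write $\bar Q=Q_\alpha+\sum_\beta\psi_\beta(Q_\beta-Q_\alpha)$. By (7), on this set
$$\|\bar Q-Q_\alpha\|_{\rm F}\lesssim h^{-2}\mathcal V_\alpha,\qquad|D\bar Q|\lesssim h^{-3}\mathcal V_\alpha.$$
The $L^1$ Poincaré inequality on $\mathbb S$ gives $\int\|\bar Q\|_{\rm F}\,d\sigma\lesssim\int|D\bar Q|\,d\sigma\lesssim h^{d-3}\mathcal V$. It follows that
$$\sum_\alpha\|Q_\alpha\|_{\rm F}\lesssim h^{-3}\mathcal V.\tag{15}$$

Put $\Phi(x)=\sum_\alpha\psi_\alpha(x)Q_\alpha[x]$. The same decomposition, (7) and the product rule give, on $B(z_\alpha,2h)$,
$$\max_{k\le3}|D^k\Phi|\lesssim\|Q_\alpha\|_{\rm F}+h^{-3}\mathcal V_\alpha.$$
Together with (15), this gives $\|\Phi\|_{(h)}\lesssim h^{d-3}\mathcal V$.

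**(Upper-bounding $\mathcal D$.)** Apply Theorem 3 to each sample, with failure probability $\delta/4$ and $s=\kappa h$. Here $\kappa\le1$ is a constant with $K_1\kappa^3\le\eta$. The hypotheses of that theorem hold once $K$ is large, and its conclusion is uniform in $\Phi$. Since $\|\Phi\|_{(s)}\le\|\Phi\|_{(h)}$, we obtain
$$\Big|\sum_i\Phi(x_i)-\sum_j\Phi(y_j)\Big|\le2n\eta h^3\|\Phi\|_{(h)}\lesssim\eta m\mathcal V.$$
By (9), Lemma 1(1) and (15), the difference on the left differs from $\mathcal D$ by at most
$$O(\eta h^3m)\sum_\alpha\|Q_\alpha\|_{\rm F}\lesssim\eta m\mathcal V.$$
Thus $|\mathcal D|\lesssim\eta m\mathcal V$. For small $\eta$, (14) gives $|\mathcal D|\le\Gamma/4$. ∎

### B.5 Proof of Theorem 2

By Lemmas 1, 3, 4 and 5, the hypotheses of Lemma 2 on the points, weights and patches hold with probability at least $1-3\delta/4-o(1)$. It remains to verify (13) for a minimizer $X$.

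In part (a), $\|X\|_{\max}\le\|N\|_{\max}\le1$. So $X$ has a factorization with $|u_i'|\le1=|u_i|$ and $|v_j'|\le1=|v_j|$. This implies (13).

In part (b), take a factorization of $X$ that attains (3). The weights of each row and column sum to one. The left side of (13) is therefore $2\|X\|_{\rm tr}$, and by (4) the right side is $2\|N\|_{\rm tr}$. So (13) holds because $X$ is a minimizer.

In both cases, Lemma 2 gives $X=N$. ∎

## Appendix C: Proof of Theorem 3

In this appendix, implied constants may also depend on $\delta$. We exclude a bounded number of events, each with probability at most a small multiple of $\delta$.

### C.1 Reduction to a bounded vector field

**(Passing to a torus.)** By a fixed smooth partition of unity, it suffices to treat functions supported in one of finitely many small charts. Embed the chart in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and extend the function by zero. Replace each sample point outside the chart by an independent uniform point of a fixed ball disjoint from the chart's image.

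The new sample is i.i.d. with bounded density. The norm $\|\cdot\|_{(s)}$, defined in the same way on the torus, increases by at most a constant factor. Here we use that multiplying $s$ by a constant changes this norm by at most a constant factor.

We thus work on $\mathbb T^d$ with normalized Lebesgue measure. Let $\xi$ be the empirical measure minus its expectation, and put $L=\lceil\log_2(2/s)\rceil$. The hypotheses give $L\lesssim\log n$, and hence
$$2^{-L}\asymp s,\qquad n^{-1/2}\le s^3,\qquad2^{dL}/n\lesssim1/L.\tag{16}$$
Divide the torus into $2^{dL}$ equal *cells*. By (10), (16) and a union bound, we may assume that each cell has $|\xi|$-mass $O(s^d)$.

**(Removing high frequencies.)** Fix a smooth, real, even function $\varphi$ on $\mathbb R^d$ that equals $1$ for $|k|\le1/2$ and $0$ for $|k|\ge1$. Let $\Phi_L$ and $\xi_L$ result from multiplying the Fourier coefficients of $\Phi$ and $\xi$ by $\varphi(2^{-L}k)$.

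The Schwartz kernel $\check\varphi$ has integral one and vanishing first and second moments. Taylor's formula gives
$$|\Phi-\Phi_L|(x)\lesssim s^3\int_{\mathbb R^d}\int_0^1|\check\varphi(w)|\,|w|^3\,|D^3\Phi(x-t2^{-L}w)|\,dt\,dw.$$
By the bound on cell masses, every translate of $|D^3\Phi|$ has $|\xi|$-integral $O(\|\Phi\|_{(s)})$. Hence $|\int(\Phi-\Phi_L)\,d\xi|\lesssim s^3\|\Phi\|_{(s)}$.

It remains to find a smooth vector field $F$ with
$$\Delta\operatorname{div}F=\xi_L,\qquad\|F\|_\infty\lesssim s^3.\tag{17}$$
Indeed, we then have $\int\Phi_L\,d\xi=\int\Phi\,\xi_L=-\int\nabla\Delta\Phi\cdot F$, which is $O(s^3\|\Phi\|_{(s)})$.

**(Frequency bands.)** For $1\le j\le L$ and a multiplier $\zeta$ supported in $\{1/4\le|k|\le1\}$, define
$$W_j[\zeta](x)=\sqrt n\,2^{-jd/2}\sum_{k\in\mathbb Z^d}\zeta(2^{-j}k)\,\hat\xi(k)\,e^{\mathrm ik\cdot x},\qquad\|\zeta\|_j^2=2^{-jd}\sum_{k\in\mathbb Z^d}|\zeta(2^{-j}k)|^2.$$
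All our multipliers satisfy $\zeta(-k)=\overline{\zeta(k)}$, so these fields are real. Each value $W_j[\zeta](x)$ is a sum of $n$ i.i.d. centered terms. By Parseval's identity, Cauchy–Schwarz and (16),
$$\text{total variance}\lesssim\|\zeta\|_j^2,\qquad\text{size of each term}\lesssim2^{(j-L)d/2}L^{-1/2}\|\zeta\|_j.\tag{18}$$

Put $\zeta_0(k)=\mathrm i\,(\varphi(k)-\varphi(2k))\,k/|k|^4$. Since $\hat\xi(0)=0$, the field
$$F^0=n^{-1/2}\sum_{j=1}^L2^{j(d/2-3)}\,W_j[\zeta_0]$$
satisfies $\Delta\operatorname{div}F^0=\xi_L$.

### C.2 The case $d\ne6$

The supremum of a trigonometric polynomial of degree at most $2^j$ is at most twice its maximum on a suitable grid of $O(2^{jd})$ points. Apply (10) and (18) on this grid, with $t$ a large multiple of $j$. A union bound gives $\|W_j[\zeta_0]\|_\infty\lesssim\sqrt j$ for all $j\le L$. Therefore
$$\|F^0\|_\infty\lesssim n^{-1/2}\sum_{j\le L}2^{j(d/2-3)}\sqrt j\lesssim\begin{cases}n^{-1/2},&d\le5,\\2^{-3L}\sqrt{2^{dL}L/n},&d\ge7.\end{cases}$$
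By (16), $F^0$ satisfies (17).

### C.3 The case $d=6$

We construct a field with the same divergence as $F^0$ and with size $O(\sqrt{L/n})$. By (16), this proves (17).

**(Fields nearly orthogonal to a given direction.)** Let $P_k$ be the projection onto $k^\perp$. Fix a smooth function $\chi_0$ on $\mathbb R^6$ that equals $0$ for $|\nu|\le1/2$ and $1$ for $|\nu|\ge1$. At level $j$, define for $|\nu|\le2$
$$\gamma_\nu(k)=\chi_0(\nu)\,\frac{\nu\cdot\zeta_0(k)}{|P_k\nu|^2+4^{-j}},\qquad\zeta_\nu=\zeta_0-\gamma_\nu P_k\nu,\qquad\omega_\nu=\mathrm i\gamma_\nu\,\frac{\nu k^\top-k\nu^\top}{|k|^2}.$$
Then $\zeta_\nu=\zeta_0+\mathrm i\omega_\nu k$. If $|\nu|\ge1$, then also $\nu\cdot\zeta_\nu=4^{-j}\gamma_\nu$.

Put $V_j(x,\nu)=W_j[\zeta_\nu](x)$ and $S_j(x,\nu)=W_j[\omega_\nu](x)$. The matrix $S_j$ is antisymmetric. With its divergence taken row by row,
$$V_j(x,\nu)=V_j(x,0)+2^{-j}\operatorname{div}_xS_j(x,\nu),\tag{19}$$
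$$\nu\cdot V_j(x,\nu)=4^{-j}\,W_j[\gamma_\nu](x)\qquad\text{if }|\nu|\ge1.\tag{20}$$
Collect the quantities we need in the array
$$Y_j=\big(V_j,\ \partial_\nu V_j,\ 2^{-j}\partial_xV_j,\ \partial_\nu S_j,\ W_j[\gamma_\nu]\big),$$
and put $Z_j(x)=\sup_{|\nu|\le2}|Y_j(x,\nu)|$.

**Lemma 6.** *For each $\delta'>0$, there is $R=O_{\delta'}(\sqrt L)$ such that, with probability at least $1-\delta'$,*
$$\sum_{j\le L}Z_j(x)^2\le R^2/4\quad\text{for all }x.$$

*Proof.* Write $Y_j(\cdot,\nu)=W_j[\pi_\nu]$ with an array-valued multiplier $\pi_\nu$. Put
$$\rho_\nu(k)=|P_k\nu|+2^{-j}+(1/2-|\nu|)_+.$$
This function is bounded and $2$-Lipschitz in $\nu$. The matrix $\nu k^\top-k\nu^\top$ is unchanged when $\nu$ is replaced by $P_k\nu$. Differentiation therefore gives, for $l\le2$,
$$|\partial_\nu^l\gamma_\nu|\lesssim\rho_\nu^{-2-l},\qquad|\partial_\nu^l\zeta_\nu|+|\partial_\nu^l\omega_\nu|\lesssim\rho_\nu^{-1-l}.$$
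Thus $|\pi_\nu|\lesssim\rho_\nu^{-2}$ and $|\partial_\nu\pi_\nu|\lesssim\rho_\nu^{-3}$. Use the second bound if $|\nu-\nu'|\le\frac14\max(\rho_\nu,\rho_{\nu'})$, and the first bound otherwise. In both cases,
$$|\pi_\nu-\pi_{\nu'}|\lesssim|\nu-\nu'|^{1/4}\big(\rho_\nu^{-9/4}+\rho_{\nu'}^{-9/4}\big).$$

We next count the points $k\in2^{-j}\mathbb Z^6$ with $1/4\le|k|\le1$ and $\rho_\nu(k)\le t$. There are none if $t<2^{-j}$. If $2^{-j}\le t<1/4$, any such point lies within $4t$ of the line $\mathbb R\nu$, because necessarily $|\nu|\ge1/4$. So the count is $O(2^{6j}t^5)$ for every $t$. Since $9/2<5$, summing over dyadic $t$ gives $2^{-6j}\sum_k\rho_\nu(k)^{-9/2}\lesssim1$. Consequently,
$$\|\pi_\nu\|_j\lesssim1,\qquad\|\pi_\nu-\pi_{\nu'}\|_j\lesssim|\nu-\nu'|^{1/4}.$$

A shift in $x$ multiplies $\pi_\nu(k)$ by $e^{\mathrm i2^jk\cdot(x'-x)}$. By (10) and (18), every fixed moment of $Y_j(x,\nu)$ is bounded, and
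$$\big(\mathbb E|Y_j(x,\nu)-Y_j(x',\nu')|^q\big)^{1/q}\lesssim_q|\nu-\nu'|^{1/4}+2^j|x-x'|.$$
Fix a cell $I$. Apply Kolmogorov's continuity theorem to the twelve parameters $(2^jx,\nu)$, with $q=50$. It gives $\mathbb E\sup_IZ_j^2\lesssim1$. Hence
$$\mathcal Z_I=\Big(\sum_{j\le L}\sup_IZ_j^2\Big)^{1/2}\quad\text{satisfies}\quad\mathbb E\mathcal Z_I\lesssim\sqrt L.$$

The variable $\mathcal Z_I$ is the supremum of $\sum_j\langle\lambda_j,Y_j(z_j,\nu_j)\rangle$ over a countable dense set of choices with $\sum_j|\lambda_j|^2\le1$, $z_j\in I$ and $|\nu_j|\le2$. Each such expression is a sum of $n$ i.i.d. centered terms. Its total variance is $O(1)$ by Parseval's identity, because each frequency belongs to at most three bands. Its terms are $O(L^{-1/2})$, by summing (18) over $j$.

Apply (11) with $t=6L+\log(1/\delta')$, and take a union bound over the $2^{6L}$ cells. ∎

**(Adding the scales.)** On the event of Lemma 6, define
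$$F_0=0,\qquad F_j(x)=F_{j-1}(x)+V_j\big(x,F_{j-1}(x)/R\big).$$
We show by induction that $|F_j|<2R$, so the recursion is well defined.

Fix $x$, and let $l<j$ be the last index with $|F_l(x)|<R$. Then $|F_{l+1}(x)|\le3R/2$. For $l+1<i\le j$, identity (20) applies and gives
$$|F_i|^2\le|F_{i-1}|^2+2R\,4^{-i}Z_i+Z_i^2.$$
Summing yields $|F_j|^2\le(\frac94+\frac13+\frac14)R^2<4R^2$.

**(Bounding the gradients.)** Put $g_j=2^{-j}|\nabla F_j|$. The chain rule gives
$$g_j\le\tfrac12(1+Z_j/R)\,g_{j-1}+Z_j\le\tfrac34g_{j-1}+Z_j.$$
By Young's convolution inequality, at every point
$$\Big(\sum_jg_j^2\Big)^{1/2}\le4\Big(\sum_jZ_j^2\Big)^{1/2}\le2R.$$

**(Restoring the divergence.)** By (19) and the chain rule,
$$2^{-j}\operatorname{div}\big[S_j(x,F_{j-1}(x)/R)\big]=F_j-F_{j-1}-V_j(\cdot,0)+E_j,$$
where $E_j$ collects the derivatives in the second argument of $S_j$. It satisfies $|E_j|\le Z_jg_{j-1}/(2R)$. Cauchy–Schwarz gives $\sum_j|E_j|\le R/2$.

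The left side is divergence-free because $S_j$ is antisymmetric. Summing over $j$ shows that
$$F=n^{-1/2}\Big(F_L+\sum_{j\le L}E_j\Big)$$
has the same divergence as $n^{-1/2}\sum_jV_j(\cdot,0)=F^0$. Finally, by (16),
$$\|F\|_\infty\le3Rn^{-1/2}\lesssim\sqrt{L/n}\lesssim s^3.$$
This proves (17), and with it Theorem 3. ∎
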